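# On the Capacity of Cloud Radio Access Networks with Oblivious Relaying and Weakly Correlated Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ users that reach a central processor through $K$ relays which do not know the users' codebooks. Estella Aguerri, Zaidi, Caire and Shamai proved that compress-and-forward with joint decompression and decoding (CF-JD) is optimal when the relay outputs are independent given the inputs. We prove exact capacity results without this independence. Take any strictly positive, conditionally independent channel with binary outputs in which changing any one user's symbol changes the output law of every relay. On a full neighborhood of this channel, CF-JD achieves the entire capacity region for all fronthaul capacities. The same holds for larger alphabets under a rank condition that links the channel to the admissible codebook distributions. We also give a converse for arbitrary finite alphabets and codebook distributions. If the channel dominates $1-1/K$ times the product of its marginals, then CF-JD with $(K+1)\chi^2$ extra nats per link covers the capacity region, where $\chi^2$ is the largest chi-square divergence from that product. The case $\chi^2=0$ is the earlier theorem. An example shows that the order $\chi^2$ is best possible and that the rank condition cannot simply be dropped.

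## I. Introduction

In the uplink of a cloud radio access network (CRAN), relays describe their received signals to a central processor (CP) over links of finite capacity. The relays are called *oblivious* if they work without the users' codebooks. Sanderovich, Shamai, Steinberg and Kramer [2] modeled this constraint by randomized encoding, and Simeone, Erkip and Shamai [3] added time-sharing.

The main capacity theorem for this model is [1, Theorem 1]. It states that CF-JD is optimal if the relay outputs are conditionally independent given the inputs. Its converse builds on the solution of the CEO problem under logarithmic loss by Courtade and Weissman [4]. Later work includes the vector Gaussian CEO problem [5] and, for a single relay, error exponents [6] and nonasymptotic bounds [7].

Conditional independence is fragile. For $K\ge2$ it defines a set of channels of measure zero, and an arbitrarily weak interferer heard by two relays can destroy it. For general channels, [1] gives inner and outer bounds that are not known to meet. There are real obstacles, since independent quantization and binning can lose to linear codes [8] and to codes that exploit a common component [9]. Structured schemes for Gaussian diamond channels with correlated noises are studied in [10]. The closest positive results that we know concern source coding: the Berger–Tung bound is tight for weakly dependent Gaussian sources under the conditions of [11], and finite-alphabet sources at low distortion are treated in [12].

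This paper extends [1, Theorem 1] in two ways, for any numbers of users and relays.

1. CF-JD remains *exactly* optimal near every strictly positive, conditionally independent channel that satisfies a rank condition (Theorem 1). For binary outputs, the condition holds for almost every such channel and places no restriction on the codebooks. To our knowledge, this gives the first open set of discrete channels with $K\ge2$ whose capacity region is known for all fronthaul capacities.
2. Under an explicit lower bound on the transition probabilities, and with no rank or positivity assumption, the fronthaul wasted by CF-JD is at most quadratic in the departure from conditional independence (Theorem 2). This contains [1, Theorem 1].

Like Wagner and Anantharam [13], we condition on a hidden state that makes the outputs independent. This leaves an error term in the converse. The new step is to show that the error is paid for by a term that the converses in [1] and [4] discard. The comparison is made one relay at a time. It rests on the fact that the users' inputs say more about a relay's output than the other relays' outputs do.

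### Outline and Notation

Section II sets up the model. Section III states the results for discrete channels, and Section IV applies them to quantized Gaussian networks. The longer proofs are in the appendices.

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal L=[1:L]$, $\mathcal K=[1:K]$, $X=X_{\mathcal L}$ and $Y=Y_{\mathcal K}$. The letters $\mathcal T$ and $\mathcal S$ denote subsets of $\mathcal L$ and $\mathcal K$, and **$\mathcal A$ always means $\mathcal K\setminus\mathcal S$**. We put $R_{\mathcal T}=\sum_{l\in\mathcal T}R_l$ and $C_{\mathcal S}=\sum_{k\in\mathcal S}C_k$. The subscripts $<i$, $>i$ and $\ne i$ select time indices. The subscript $-k$ omits relay $k$, and $-l$ omits user $l$.

## II. System Model

### A. Formal Definitions

We use the model of [1]. The channel $W(y|x)$ is memoryless with finite alphabets, and $|\mathcal X_l|\ge2$.

1. *Time-sharing.* All terminals know an i.i.d. finite-valued sequence $Q^n$.
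2. *Encoding.* User $l$ has a uniform message $M_l$ of rate $R_l$ and a random codebook $F_l$. Given $Q^n$, all symbols of all codebooks are independent, and those of user $l$ at time $i$ have law $p_{X_l|Q}(\cdot|Q_i)$.
3. *Relaying.* Relay $k$ sends an index $J_k$ that is a function of $(Y_k^n,Q^n)$ and takes at most $e^{nC_k}$ values.
4. *Decoding.* The CP estimates the messages from $(J_{\mathcal K},F_{\mathcal L},Q^n)$.

To cover prescribed modulations, we require $p_{X_l|Q}(\cdot|q)\in\mathcal P_l$ for all $q$. Here $\mathcal P_l$ is a compact set of pmfs that contains at least one pmf other than a point mass. Let $\mathcal P$ be the set of products of members of the $\mathcal P_l$. The capacity region $\mathcal C(C_{\mathcal K})$ is the closure of the set of rates achievable with vanishing average error probability. The codebooks are *unrestricted* if each $\mathcal P_l$ contains all pmfs, which is the setting of [1].

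### B. Some Useful Implications

Consider joint laws of the form

$$p(q)\prod_l p(x_l|q)\;W(y|x)\prod_k p(u_k|y_k,q),\qquad p_{X_l|Q}(\cdot|q)\in\mathcal P_l, \tag{1}$$

and put

$$f_{\mathcal T,\mathcal S}=I(X_{\mathcal T};U_{\mathcal A}|X_{\mathcal T^c},Q)-I(Y_{\mathcal S};U_{\mathcal S}|X,U_{\mathcal A},Q). \tag{2}$$

Let $\mathcal R(C_{\mathcal K})$ be the set of nonnegative rate tuples such that, for some law (1),

$$R_{\mathcal T}\le C_{\mathcal S}+f_{\mathcal T,\mathcal S}\qquad\text{for all }\mathcal T\neq\emptyset\text{ and all }\mathcal S. \tag{3}$$

By [1, Theorem 2], CF-JD achieves (3) on every channel, using codebooks drawn from the laws $p(x_l|q)$. Hence $\mathcal R(C_{\mathcal K})\subseteq\mathcal C(C_{\mathcal K})$, and only converses remain to be proved. They start from a bound that is implicit in [1].

**Lemma 1.** Along any sequence of codes with vanishing error probability,

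$$n(R_{\mathcal T}-C_{\mathcal S})\le I(X^n_{\mathcal T};J_{\mathcal A}|X^n_{\mathcal T^c},Q^n)-H(J_{\mathcal S}|X^n,J_{\mathcal A},Q^n)+o(n). \tag{4}$$

Given $Q^n=q^n$, the pairs $(X_i,Y_i)$ are independent, and $X_i$ has a law $p_i\in\mathcal P$.

*Proof.* The last statement follows from the way the codebooks are drawn. Condition on $Q^n$ throughout. Fano's inequality and the Markov chain $(M_{\mathcal L},F_{\mathcal L})-X^n-J_{\mathcal K}$ give

$$nR_{\mathcal T}-o(n)\le I(M_{\mathcal T};J_{\mathcal K}|M_{\mathcal T^c},F_{\mathcal L})\le H(J_{\mathcal K}|X^n_{\mathcal T^c})-H(J_{\mathcal K}|X^n).$$

Split off $J_{\mathcal A}$ in both entropies and use $H(J_{\mathcal S})\le nC_{\mathcal S}$. ∎

For nonnegative weights $w=(w_{\mathcal T,\mathcal S})$, let $F^*(w)$ be the maximum of $\sum w_{\mathcal T,\mathcal S}f_{\mathcal T,\mathcal S}$ over the laws (1). A *chain* is a family of pairs $(\mathcal T,\mathcal S)$ that is totally ordered by componentwise inclusion.

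**Lemma 2.** The set of vectors $(f_{\mathcal T,\mathcal S})$ is convex and compact. If a nonnegative rate tuple lies outside $\mathcal R(C_{\mathcal K})$, then

$$\sum w_{\mathcal T,\mathcal S}(R_{\mathcal T}-C_{\mathcal S})>F^*(w) \tag{5}$$

for some probability vector $w$ supported on a chain of pairs with $\mathcal T\ne\emptyset$.

*Proof.* See Appendix A. ∎

We also use the following form of the chain rule. If $(E,E')$ is independent of $(\xi,\xi')$, then

$$I(\xi;J|\xi',E)=I(\xi;J|\xi',E,E')-I(\xi;E'|J,\xi',E). \tag{6}$$

## III. Discrete Memoryless Model

### A. Capacity Region of a Class of CRANs with Correlated Outputs

We consider channels

$$W(y|x)=\sum_{b}G(b|x)\prod_k V_k(y_k|b_k),\qquad b=(b_1,\dots,b_K)\in\prod_k\mathcal B_k. \tag{7}$$

The front end $G$ produces correlated finite-valued signals $B_k$. Each then passes through its own channel $V_k$, which is arbitrary except that its rows are not all equal. Taking every $V_k$ to be the identity gives $W=G$.

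**Definition 1.** A front end $G^0(b|x)=\prod_kG^0_k(b_k|x)$ satisfies the *rank condition* for $\mathcal P$ if the following holds. For all $k$, $l$ and $x_{-l}$, and every $p_l\in\mathcal P_l$ that is not a point mass, the vectors $G_k^0(\cdot|x_l,x_{-l})$ with $p_l(x_l)>0$ span $\mathbb R^{\mathcal B_k}$.

**Theorem 1.** Fix $\mathcal P$ and $V_1,\dots,V_K$ as above. Let $G^0=\prod_kG_k^0$ be strictly positive and satisfy the rank condition for $\mathcal P$. There is an $\epsilon>0$ such that every channel (7) with $\max_{b,x}|G(b|x)-G^0(b|x)|\le\epsilon$ satisfies

$$\mathcal C(C_{\mathcal K})=\mathcal R(C_{\mathcal K})\qquad\text{for all }C_1,\dots,C_K\ge0 .$$

*Proof.* See Appendix B. ∎

Two distinct pmfs on a binary set span $\mathbb R^2$. For binary front ends we therefore obtain the capacity region exactly as it is defined in [1].

**Corollary 1 (binary outputs).** Let $W^0=\prod_kW_k^0$ be strictly positive with binary outputs. Suppose that $W^0_k(\cdot|x)\neq W_k^0(\cdot|x')$ for every $k$ whenever $x$ and $x'$ differ in exactly one user's symbol. Then, with unrestricted codebooks, $\mathcal C(C_{\mathcal K})=\mathcal R(C_{\mathcal K})$ for all channels in a neighborhood of $W^0$ and all fronthaul capacities.

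**Corollary 2 (binary input, arbitrary outputs).** Let one user have a binary input, and let relay $k$ observe $X\oplus N_k$ through $V_k$, where $N_{\mathcal K}$ is independent of $X$. Fix $\theta_k\in(0,1)\setminus\{1/2\}$. Suppose that the joint law of $N_{\mathcal K}$ is close enough to $\prod_k\mathrm{Bernoulli}(\theta_k)$. Then CF-JD achieves capacity with unrestricted codebooks, for all fronthaul capacities.

**Remark 1.** Binary-output channels form a set of dimension $(2^K-1)|\mathcal X|$, and the class solved in [1] has dimension $K|\mathcal X|$. Corollary 1 places almost every member of that class in the interior of the set on which CF-JD is optimal. The perturbation may couple any number of relays, with either sign, in a way that depends on the inputs.

### B. Inner and Outer Bounds for Arbitrary Alphabets

Let $\bar W(y|x)=\prod_kW_k(y_k|x)$ be the product of the marginals of $W$, and let

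$$\chi^2=\max_x\sum_{y:\,\bar W(y|x)>0}\frac{(W(y|x)-\bar W(y|x))^2}{\bar W(y|x)} .$$

**Theorem 2.** Suppose that $W(y|x)\ge(1-1/K)\bar W(y|x)$ for all $x,y$. Put $\gamma=(K+1)\chi^2$. Then, for every $\mathcal P$ and all fronthaul capacities,

$$\mathcal R(C_1,\dots,C_K)\subseteq\mathcal C(C_1,\dots,C_K)\subseteq\mathcal R(C_1+\gamma,\dots,C_K+\gamma).$$

*Proof.* See Appendix C. ∎

**Remark 2.** A conditionally independent channel has $W=\bar W$ and $\gamma=0$, so Theorem 2 contains [1, Theorem 1]. At a small distance $\epsilon$ from any fixed strictly positive, conditionally independent channel, the hypothesis holds and $\gamma=O(\epsilon^2)$.

### C. On the Suboptimality of CF-JD Without the Rank Condition

The next example uses the linear codes of Körner and Marton [8].

**Proposition 1.** Let $L=1$, $K=2$ and $0<\epsilon\le1/8$, with binary alphabets and unrestricted codebooks. Let $Y_2=Y_1\oplus N$, where $Y_1$ is uniform and independent of $(X,N)$, and

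$$\Pr\{N=1|X=x\}=\tfrac12-(1+x)\epsilon .$$

The hypothesis of Theorem 2 holds. There is a $C$ such that $\mathcal C(C,C)\not\subseteq\mathcal R(C+\gamma,C+\gamma)$ whenever $0\le\gamma<\chi^2/16$.

*Proof.* See Appendix D. ∎

Thus the order of the gap in Theorem 2 is optimal. As $\epsilon\to0$, these channels tend to a strictly positive, conditionally independent channel. So Theorem 1 is false if the rank condition is omitted.

## IV. Quantized Gaussian CRAN with Correlated Noises

Let each $\mathcal X_l$ be a finite real constellation. Relay $k$ receives $\sum_lh_{kl}X_l+N_k$, where $N_{\mathcal K}\sim\mathcal N(0,\Sigma)$ is independent of the inputs and all $h_{kl}\ne0$. Its converter partitions $\mathbb R$ into $d_k\ge2$ intervals of positive length, and $Y_k$ is the index of the interval that contains the received value.

**Corollary 3.** Let $\Sigma_0$ be diagonal and positive definite. Suppose that every member of each $\mathcal P_l$ is a point mass or has at least $\max_kd_k$ atoms. Then $\mathcal C(C_{\mathcal K})=\mathcal R(C_{\mathcal K})$ for all $\Sigma$ in a neighborhood of $\Sigma_0$ and all fronthaul capacities.

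*Proof.* The channel is continuous in $\Sigma$. At $\Sigma_0$ it is strictly positive and conditionally independent. Suppose that the laws of $Y_k$ for $d_k$ distinct means were linearly dependent. A nontrivial combination of $d_k$ translates of a Gaussian density would then integrate to zero on each interval, so it would have $d_k$ distinct zeros. Up to a positive factor, it is a combination of $d_k$ distinct real exponentials, which has at most $d_k-1$ zeros. Hence the rank condition holds, and Theorem 1 applies. ∎

For one-bit converters the hypothesis allows unrestricted codebooks. For finer converters it allows, for example, users that alternate between a constant symbol and uniform signaling on at least $\max_kd_k$ points.

## V. Concluding Remarks

The optimality of CF-JD does not require exact conditional independence. Under positivity and the rank condition, it survives every sufficiently small perturbation. Without the rank condition it can fail, but near a strictly positive, conditionally independent channel the wasted fronthaul is at most of second order.

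We have not estimated the radius $\epsilon$ in Theorem 1, and the value that the proof gives is small. We also do not know whether exact optimality holds near almost every conditionally independent channel when the outputs are nonbinary and the codebooks are unrestricted.

## Appendix A: Proof of Lemma 2

Convexity follows from time-sharing. Fix $Q=q$ and all test channels except that of relay $k$. Since

$$f_{\mathcal T,\mathcal S}=H(X_{\mathcal T})-H(X_{\mathcal T}|X_{\mathcal T^c},U_{\mathcal A})-H(Y|X,U_{\mathcal A})+H(Y|X,U_{\mathcal K}),$$

each $f_{\mathcal T,\mathcal S}$ is the mean of a continuous function of the law of $Y_k$ given $U_k$. The support lemma [14, Appendix C], applied to one relay after another, bounds the alphabets of the $U_k$. The set of vectors is therefore the convex hull of a compact set, and is compact.

If (3) has no solution, separation gives a probability vector $w$ that satisfies (5). Allow $\mathcal T=\emptyset$ in (2), and write

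$$f_{\mathcal T,\mathcal S}=H(U_{\mathcal A},X_{\mathcal T^c}|Q)-\sum_{l\notin\mathcal T}H(X_l|Q)+\sum_{k\in\mathcal S}H(U_k|Y_k,Q)-H(U_{\mathcal K}|X,Q).$$

This is a submodular function of the subset $\mathcal T\sqcup\mathcal S$ of $\mathcal L\sqcup\mathcal K$. Among random subsets with prescribed inclusion probabilities, the one supported on a chain minimizes the mean of every submodular function [15]. Replace $w$ by this chain law. The left side of (5) is unchanged, and the right side does not increase.

Suppose that the smallest pair of the chain is $(\emptyset,\mathcal S_0)$. Every pair of the chain has $\mathcal S\supseteq\mathcal S_0$. Making $U_{\mathcal S_0}$ constant therefore decreases none of their $f_{\mathcal T,\mathcal S}$, and it makes $f_{\emptyset,\mathcal S_0}=0$. Deleting this pair thus does not increase $F^*(w)$. It also does not decrease the left side of (5). Repeat until no pair with $\mathcal T=\emptyset$ is left. Some weight remains because (5) is strict, and we normalize it. ∎

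## Appendix B: Proof of Theorem 1

We choose parameters $\lambda_0,\delta,t\in(0,1/2]$ and $\epsilon$, in this order. Throughout, $\epsilon$ is small enough that $G\ge\frac12\min G^0$. The constant $\kappa\ge1$ depends only on $G^0$, the $V_k$ and $\mathcal P$. The positive constants $c_\delta$ and $c'_\delta$ may also depend on $\delta$. None of them depends on $t$, on the weights or on the code.

For $p\in\mathcal P$, put

$$\nu_{\mathcal T}(p)=\max_{l\in\mathcal T}\big(1-\max_{x_l}p_l(x_l)\big).$$

By compactness and the rank condition, there is an $s_\delta>0$ such that

$$\Big\|\Big(p_l(x_l)\sum_{b_k}G^0_k(b_k|x_l,x_{-l})\,v(b_k)\Big)_{x_l}\Big\|\ge s_\delta\|v\| \tag{8}$$

for all $v$, $k$, $l$ and $x_{-l}$, and all $p_l\in\mathcal P_l$ with $\max p_l\le1-\delta$.

### A. A weak hidden state

For $z=(z_1,\dots,z_K)\in\prod_k\mathcal B_k$, define

$$G_k^t(b_k|x,z_k)=(1-t)G^0_k(b_k|x)+t\,\mathbf 1\{b_k=z_k\}.$$

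For fixed $x$ this is an invertible stochastic matrix that fixes $G_k^0(\cdot|x)$. Hence the equation

$$G(b|x)=\sum_zP(z|x)\prod_kG^t_k(b_k|x,z_k)$$

has a unique solution $P(\cdot|x)$. The solution sums to one and tends to $G^0(\cdot|x)>0$ as $\epsilon\to0$. It is therefore a pmf when $\epsilon$ is small in terms of $t$. We realize the channel with such a state $Z$ at each time. Given $(X,Z)$, the pairs $(B_k,Y_k)$ are independent.

### B. Single-letter estimates

Fix $p\in\mathcal P$, and let $r_k$ be the law of $B_k$. Its entries are bounded below. For a tuple $m=(m_k)$ of pmfs on the sets $\mathcal B_k$, define

$$\Lambda(x,m)=\sum_bG(b|x)\prod_k\frac{m_k(b_k)}{r_k(b_k)},$$

together with the pmfs

$$\rho_m(x_{\mathcal T}|x_{\mathcal T^c})\propto p(x_{\mathcal T})\Lambda(x,m),\qquad \pi_m(z|x)\propto P(z|x)\prod_k\sum_{b_k}G^t_k(b_k|x,z_k)\frac{m_k(b_k)}{r_k(b_k)} .$$

The function $\Lambda$ is bounded above and below by positive constants and is uniformly Lipschitz in $m$.

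Suppose that the $U_k$ come from independent test channels, and let $m_k$ be the law of $B_k$ given $U_k=u_k$. By Bayes' rule,

$$P(u_{\mathcal K}|x)=\Lambda(x,m)\prod_kP(u_k). \tag{9}$$

Moreover, $\rho_m$ is the law of $X_{\mathcal T}$ given $(X_{\mathcal T^c},U_{\mathcal K})$, and $\pi_m$ is the law of $Z$ given $(X,U_{\mathcal K})$. To omit $U_k$ from these statements, set $m_k=r_k$. We write $\sigma_k=\mathbb E\|m_k-r_k\|^2$, which is at most $2$.

**Lemma 3.** The following hold uniformly in the conditioning symbols.

(a) $D(\pi_m\|\pi_{m'})\le\kappa t^2\sum_k\|m_k-m_k'\|^2$.

(b) $D(\rho_m\|\rho_{m'})\le\kappa\,\nu_{\mathcal T}(p)\sum_k\|m_k-m'_k\|^2$.

(c) Let $\nu_{\mathcal T}(p)\ge\delta$, and let $\epsilon$ be small in terms of $\delta$. If $m$ and $m'$ differ only in component $k$, then $\|\rho_m-\rho_{m'}\|\ge c_\delta\|m_k-m_k'\|$.

(d) $I(Y_k;U_k|X,Z)\ge\sigma_k/\kappa$.

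*Proof.* If two pmfs satisfy $\alpha\propto g\alpha'$, then

$$D(\alpha\|\alpha')\le\chi^2(\alpha\|\alpha')=\mathrm{Var}_{\alpha'}(g)/(\mathbb E_{\alpha'}g)^2 .$$

For (a), write $\pi_m(z|x)\propto P(z|x)\prod_k(1-t+tg_k)$, where

$$g_k=\frac{m_k(z_k)/r_k(z_k)}{\sum_{b_k}G_k^0(b_k|x)m_k(b_k)/r_k(b_k)}$$

is nonnegative, bounded and Lipschitz in $m_k$. The ratio $g$ of the products for $m$ and $m'$ is bounded below. Also, $|g-1|$ is at most a constant times $t\sum_k\|m_k-m'_k\|$. This proves (a).

For (b), take $g=\Lambda(x,m)/\Lambda(x,m')$. It is bounded below, and $|g-1|$ is at most a constant times $\sum_k\|m_k-m_k'\|$. Let $x^*_{\mathcal T}$ be a most likely symbol under $p$. The mass of $\rho_{m'}$ off $x^*_{\mathcal T}$ is at most a constant times $\nu_{\mathcal T}(p)$. Now use $\mathrm{Var}(g)\le\mathbb E(g-g(x_{\mathcal T}^*))^2$.

For (c) and (d) we use an elementary fact. Let $\mathbf N$ be a nonnegative matrix with bounded entries such that $\|\mathbf Nv\|\ge s\|v\|$ for all $v$. Then the map $\alpha\mapsto\mathbf N\alpha/\|\mathbf N\alpha\|_1$ on pmfs has an inverse with Lipschitz constant $O(1/s)$. Indeed, the image determines $v=\alpha/\|\mathbf N\alpha\|_1$ with Lipschitz constant $1/s$. We then have $\alpha=v/\|v\|_1$, and $\|v\|_1$ is bounded below.

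For (c), let $\mathbf N$ be the linear map $m_k\mapsto(p(x_{\mathcal T})\Lambda(x,m))_{x_{\mathcal T}}$. Choose $l\in\mathcal T$ with $\max p_l\le1-\delta$. Keep only the rows in which the other users in $\mathcal T$ take their most likely symbols. If $G$ is replaced by $G^0$ in $\Lambda$, these rows form the map in (8), up to row and column factors that are bounded below. Restoring $G$ changes the entries by $O(\epsilon)$. So the fact applies with $s$ a constant multiple of $s_\delta$.

For (d), the law of $B_k$ given $(u_k,x,z)$ is proportional to $G_k^t(\cdot|x,z_k)m_k/r_k$. The law of $B_k$ given $(x,z)$ corresponds to $m_k=r_k$. By the fact, applied to a diagonal matrix, their distance is at least a constant times $\|m_k-r_k\|$. Also, $P(u_k|x,z)/P(u_k)$ is bounded below. Pinsker's inequality gives $I(B_k;U_k|X,Z)\ge\sigma_k/\kappa$, and (d) follows by data processing. ∎

The next lemma says that, as an observation of $Y_k$, the pair $(X_{\mathcal T^c},Y_{-k})$ is a degraded version of $X$.

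**Lemma 4.** Let $\nu_{\mathcal T}(p)\ge\delta$, and let $\epsilon$ be small in terms of $\delta$. For each $k$ there is a variable $O'$ such that $Y_k-X-O'$ is a Markov chain and $(Y_k,O')$ has the law of $(Y_k,(X_{\mathcal T^c},Y_{-k}))$.

*Proof.* Choose $l\in\mathcal T$ with $\max p_l\le1-\delta$, and fix $x_{-l}$. Let $G_k$ and $G_{-k}$ denote marginals of $G$. Define

$$\mathbf M(b_k,x_l)=p_l(x_l)G_k(b_k|x),$$

$$e(b_k,b_{-k})=\sum_{x_l}p_l(x_l)\big[G(b|x)-G_k(b_k|x)G_{-k}(b_{-k}|x)\big].$$

By (8), $\mathbf M$ has a right inverse $\mathbf M^+$ of norm at most $2/s_\delta$ when $\epsilon$ is small. Also, $e=O(\epsilon)$ and $\sum_{b_{-k}}e(b_k,b_{-k})=0$. Hence, for small $\epsilon$,

$$G'(b_{-k}|x)=G_{-k}(b_{-k}|x)+(\mathbf M^+e)(x_l,b_{-k})$$

is a channel. It satisfies

$$\sum_{x_l}p_l(x_l)G_k(b_k|x)G'(b_{-k}|x)=\sum_{x_l}p_l(x_l)G(b|x).$$

Draw $B'_{-k}$ from $G'(\cdot|X)$. Then $(B_k,X_{-l},B'_{-k})$ has the law of $(B_k,X_{-l},B_{-k})$. Pass $B'_{-k}$ through the channels $V_{k'}$, $k'\neq k$, and append $X_{\mathcal T^c}$, which is part of $X_{-l}$. ∎

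Now fix weights $w$ as in Lemma 2, and put

$$\lambda_k=\sum_{(\mathcal T,\mathcal S):\,k\in\mathcal S}w_{\mathcal T,\mathcal S},\qquad \mu_k(p)=\sum_{(\mathcal T,\mathcal S):\,k\notin\mathcal S}w_{\mathcal T,\mathcal S}\,\nu_{\mathcal T}(p).$$

**Lemma 5.** For constant $Q$, replacing $U_k$ by a constant changes $\sum w_{\mathcal T,\mathcal S}f_{\mathcal T,\mathcal S}$ by an increment of at least

$$\sigma_k\big(\lambda_k/\kappa-\kappa\mu_k(p)-\kappa t^2\big).$$

*Proof.* If $k\in\mathcal S$, then $f_{\mathcal T,\mathcal S}$ increases by

$$H(U_k|X,U_{-k})-H(U_k|Y_k)\ge I(Y_k;U_k|X,Z)\ge\sigma_k/\kappa .$$

If $k\in\mathcal A$, it decreases by

$$I(X_{\mathcal T};U_k|X_{\mathcal T^c},U_{\mathcal A\setminus k})+I(U_{\mathcal S};U_k|X,U_{\mathcal A\setminus k}).$$

The first term is at most $\kappa\nu_{\mathcal T}(p)\sigma_k$ by Lemma 3(b). The second is at most $I(Z;U_k|X,U_{\mathcal A\setminus k})$, which is at most $\kappa t^2\sigma_k$ by Lemma 3(a). ∎

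### C. Ordering and splitting the letters

Fix a code and condition on $Q^n=q^n$. By Lemmas 1 and 2, it suffices to prove

$$\sum w_{\mathcal T,\mathcal S}\big[I(X^n_{\mathcal T};J_{\mathcal A}|X^n_{\mathcal T^c})-H(J_{\mathcal S}|X^n,J_{\mathcal A})\big]\le nF^*(w). \tag{10}$$

Call a pair $(\mathcal T,\mathcal S)$ *heavy* if $w_{\mathcal T,\mathcal S}\ge\delta$. Let $\mathcal T_k$ be the largest $\mathcal T$ among the heavy pairs with $k\notin\mathcal S$. Call relay $k$ *good at time $i$* if such a pair exists and $\nu_{\mathcal T_k}(p_i)\ge\delta$. Otherwise call it *bad*.

The sets $\mathcal T_k$ are nested, so the sets of good times are nested too. We may therefore relabel time so that **a relay that is good at time $i$ is good at all later times**. The chain has at most $K+L+1$ pairs. Separating heavy pairs from the others gives

$$\mu_k(p_i)\le(K+L+2)\delta\qquad\text{if $k$ is bad at time $i$.} \tag{11}$$

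Define

$$\Pi_i=(X_{<i},Z_{<i}),\qquad \bar Q_i=(\Pi_i,Y_{>i}).$$

The variable $\bar Q_i$ is independent of the variables at time $i$. Given $\bar Q_i$, the pasts $Y_{k,<i}$ are independent across $k$. Thus $(\bar Q_i,X_i,Y_i)$, with $U_k=J_k$, has a law of the form (1). Denote its quantities (2) by $f^{(i)}_{\mathcal T,\mathcal S}$. Conditional independence given $(X_i,Z_i,\bar Q_i)$ yields

$$f^{(i)}_{\mathcal T,\mathcal S}=I(X_{\mathcal T,i};J_{\mathcal A}|X_{\mathcal T^c,i},\bar Q_i)-\sum_{k\in\mathcal S}I(Y_{k,i};J_k|X_i,Z_i,\bar Q_i)-I(Z_i;J_{\mathcal S}|J_{\mathcal A},X_i,\bar Q_i). \tag{12}$$

In the same way,

$$H(J_{\mathcal S}|X^n,J_{\mathcal A})=\sum_{k\in\mathcal S}I(Y_k^n;J_k|X^n,Z^n)+I(Z^n;J_{\mathcal S}|J_{\mathcal A},X^n).$$

Expand $Y_k^n$ backward in time, and expand $X^n_{\mathcal T}$ and $Z^n$ forward. The law of $J_k$ given $(X^n,Z^n,Y_{k,i},Y_{>i})$ depends only on $(\Pi_i,Y_{k,i},Y_{k,>i})$. Hence the left side of (10) equals $\sum_i\Phi_i$, where

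$$\Phi_i=\sum w_{\mathcal T,\mathcal S}\Big[I(X_{\mathcal T,i};J_{\mathcal A}|X^n_{\mathcal T^c},X_{\mathcal T,<i})-\sum_{k\in\mathcal S}I(Y_{k,i};J_k|X_i,Z_i,\bar Q_i)-I(Z_i;J_{\mathcal S}|J_{\mathcal A},X^n,Z_{<i})\Big]. \tag{13}$$

We show that $\Phi_i\le F^*(w)$ for every $i$.

### D. Comparing the error with the discarded term

Fix $i$. For $k\in\mathcal A$, put $O=(X_{\mathcal T^c,>i},Y_{-k,>i})$, and define

$$D_i=I(Z_i;Y_{>i}|J_{\mathcal K},X^n,Z_{<i}),$$

$$\Gamma_{\mathcal T,\mathcal S,k}=I(X_{\mathcal T,i};Y_{k,>i}|J_{\mathcal A},X_{\mathcal T^c,i},\Pi_i,O).$$

Once $Y_{>i}$ is given, $X_{>i}$ may be added to or removed from the conditioning. Two uses of (6) give

$$I(X_{\mathcal T,i};J_{\mathcal A}|X^n_{\mathcal T^c},X_{\mathcal T,<i})\le I(X_{\mathcal T,i};J_{\mathcal A}|X_{\mathcal T^c,i},\Pi_i,O)=I(X_{\mathcal T,i};J_{\mathcal A}|X_{\mathcal T^c,i},\bar Q_i)-\Gamma_{\mathcal T,\mathcal S,k}.$$

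Again by (6),

$$I(Z_i;J_{\mathcal K}|X^n,Z_{<i})=I(Z_i;J_{\mathcal K}|X_i,\bar Q_i)-D_i,$$

$$I(Z_i;J_{\mathcal A}|X^n,Z_{<i})\le I(Z_i;J_{\mathcal A}|X_i,\bar Q_i).$$

Comparing (12) and (13), and reading an empty maximum as zero, we obtain

$$\Phi_i\le\sum w_{\mathcal T,\mathcal S}f^{(i)}_{\mathcal T,\mathcal S}+D_i-\sum w_{\mathcal T,\mathcal S}\max_{k\in\mathcal A}\Gamma_{\mathcal T,\mathcal S,k}. \tag{14}$$

Let $m_k$ be the law of $B_{k,i}$ given $(J_k,\Pi_i,Y_{k,>i})$. Given $\bar Q_i$, this is the posterior of Part B for the test channel $U_k=J_k$. Write $\mathrm{mmse}(\xi|E)=\mathbb E\|\xi-\mathbb E[\xi|E]\|^2$, and put

$$\Delta_k=\mathrm{mmse}(m_k|J_k,\Pi_i,X_{>i}),\qquad\bar\sigma_k=\mathbb E\|m_k-r_k\|^2 .$$

Clearly $\Delta_k\le\bar\sigma_k$.

**Lemma 6.**

(a) $D_i\le\kappa t^2\sum_k\Delta_k$.

(b) If $k\in\mathcal A$ and $\nu_{\mathcal T}(p_j)\ge\delta$ for all $j\ge i$, then $\Gamma_{\mathcal T,\mathcal S,k}\ge c'_\delta\Delta_k$.

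*Proof.* (a) Given $(J_{\mathcal K},X^n,Z_{<i},Y_{>i})$, the law of $Z_i$ is $\pi_m(\cdot|X_i)$. The estimates $\bar m_k=\mathbb E[m_k|J_k,\Pi_i,X_{>i}]$ are functions of $(J_{\mathcal K},X^n,Z_{<i})$. Therefore $D_i\le\mathbb E\,D(\pi_m\|\pi_{\bar m})$, and Lemma 3(a) applies.

(b) Let $E=(J_{\mathcal A},X_{\mathcal T^c,i},\Pi_i,O)$. In this part, set $m_{k'}=r_{k'}$ for $k'\notin\mathcal A$. Given $(E,Y_{k,>i})$, the law of $X_{\mathcal T,i}$ is $\rho_m$. The variable $E$ determines every component of $m$ except $m_k$.

A variance is half the mean squared distance between two independent copies. Pinsker's inequality and Lemma 3(c) therefore give

$$\Gamma_{\mathcal T,\mathcal S,k}\ge\tfrac12\,\mathrm{mmse}(\rho_m|E)\ge\tfrac12c_\delta^2\,\mathrm{mmse}(m_k|E). \tag{15}$$

By (9), the joint pmf of $(E,Y_{k,>i})$ is

$$P(\Pi_i,O,Y_{k,>i})\,p_i(x_{\mathcal T^c})\prod_{k'\in\mathcal A}P(J_{k'}|\Pi_i,Y_{k',>i})\ \times\ \sum_{x_{\mathcal T}}p_i(x_{\mathcal T})\Lambda(x,m).$$

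The last factor is at least $1/\kappa$. Dropping it leaves a pmf $P^\circ$ with two properties:

- The tuple $(J_k,\Pi_i,O,Y_{k,>i})$ has its true law.
- Given $(\Pi_i,O)$, the pair $(J_{\mathcal A\setminus k},X_{\mathcal T^c,i})$ is independent of $(J_k,Y_{k,>i})$.

The true mean squared error of any estimator is at least $1/\kappa$ times its error under $P^\circ$. Hence

$$\mathrm{mmse}(m_k|E)\ge\kappa^{-1}\,\mathrm{mmse}(m_k|J_k,\Pi_i,O). \tag{16}$$

Finally, apply Lemma 4 independently at each time $j>i$ to generate $O'$ from $X_{>i}$. The triple $(m_k,J_k,\Pi_i)$ depends on the times after $i$ only through $Y_{k,>i}$. So it has the same joint law with $O'$ as with $O$. Since $O'$ is a randomized function of $X_{>i}$,

$$\mathrm{mmse}(m_k|J_k,\Pi_i,O)=\mathrm{mmse}(m_k|J_k,\Pi_i,O')\ge\Delta_k. \tag{17}$$

Combining (15)–(17) proves (b) with $c'_\delta=c_\delta^2/(2\kappa)$. ∎

### E. Completion of the proof

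Fix $p^\circ\in\mathcal P$ in which no factor is a point mass. At $G=G^0$ we have $I(X_l;Y_k|X_{-l})>0$ under $p^\circ$ for all $k$ and $l$. Otherwise $V_k$ would map a spanning set of pmfs to a single pmf, and all its rows would be equal. By continuity, there is an $a>0$ such that, for all small $\epsilon$,

$$I(X_{\mathcal T};Y_k|X_{\mathcal T^c})\ge a\qquad\text{under }p^\circ,\text{ for all }k\text{ and all }\mathcal T\neq\emptyset .$$

Let $h=\max_k\log|\mathcal Y_k|$. Use $p^\circ$, take $U_k=Y_k$, and make the other descriptions constant. This shows that

$$F^*(w)\ge(1-\lambda_k)a-\lambda_kh\qquad\text{for every }k. \tag{18}$$

Choose $\lambda_0$, then $\delta$, then $t$, so that

$$4K\kappa\lambda_0\le(1-\lambda_0)a-\lambda_0h,\qquad (K+L+2)\delta\le\frac{\lambda_0}{4\kappa^2},\qquad \kappa t^2\le\min\Big\{\frac{\lambda_0}{4\kappa},\frac{\delta c'_\delta}{K}\Big\}.$$

Then take $\epsilon$ small enough for all the steps above. There are two cases.

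*Case 1: some relay $k$ is bad at time $i$ and has $\lambda_k\le\lambda_0$.* The first term in the bracket of (13) is at most $I(X_{\mathcal T,i};J_{\mathcal A}|X_{\mathcal T^c,i},\bar Q_i)$. By Lemma 3(b) with $m'=r$, this is at most $2K\kappa\nu_{\mathcal T}(p_i)$. The other terms contribute nonpositively. By (11) and (18),

$$\Phi_i\le2K\kappa\big(\lambda_k+\mu_k(p_i)\big)\le4K\kappa\lambda_0\le F^*(w).$$

*Case 2: every relay that is bad at time $i$ has $\lambda_k>\lambda_0$.* For each value of $\bar Q_i$, make the descriptions of the bad relays constant, one after another. The resulting weighted sum is at most $F^*(w)$. Lemma 5 and (11) give

$$\sum w_{\mathcal T,\mathcal S}f^{(i)}_{\mathcal T,\mathcal S}\le F^*(w)-\frac{\lambda_0}{2\kappa}\sum_{k\text{ bad}}\bar\sigma_k .$$

Each good relay $k$ has a heavy pair $(\mathcal T_k,\mathcal S)$ with $k\in\mathcal A$. By our ordering of time, Lemma 6(b) applies to this pair. So the last sum in (14) is at least $\delta c'_\delta\Delta_k$ for every good $k$. Using Lemma 6(a) and $\Delta_k\le\bar\sigma_k$, we conclude that

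$$\Phi_i\le F^*(w)+\Big(\kappa t^2-\frac{\lambda_0}{2\kappa}\Big)\sum_{k\text{ bad}}\bar\sigma_k+\Big(\kappa t^2-\frac{\delta c_\delta'}{K}\Big)\sum_{k\text{ good}}\Delta_k\le F^*(w).$$

This proves (10). Averaging over $q^n$ and using (4), we see that no achievable rate tuple satisfies (5). The choice of $\epsilon$ did not depend on $w$ or on the fronthaul capacities, and $\mathcal R(C_{\mathcal K})$ is closed. The theorem follows. ∎

## Appendix C: Proof of Theorem 2

Put $\beta=1/K$ and $W'=\bar W+(W-\bar W)/\beta$. By hypothesis $W'$ is a channel. It has the same marginals as $W$, and $W=(1-\beta)\bar W+\beta W'$.

Condition on $Q^n=q^n$. Realize the channel with i.i.d. $\mathrm{Bernoulli}(\beta)$ flags $E_j$, independent of $X^n$. At time $j$, use $W'$ if $E_j=1$ and $\bar W$ otherwise. For each $k$, the flag $E_j$ is independent of $(X_j,Y_{k,j})$.

Let $O^{(k)}_j$ consist of $E_j$ and, when $E_j=1$, of $Y_{-k,j}$. Revealing all outputs but one in order to break their dependence is a device familiar from parallel repetition [16]. Let $\Theta$ be uniform on $\mathcal K$ and independent of everything else, and set

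$$\bar Q_i=(\Theta,X_{\neq i},O^{(\Theta)}_{\ne i}),\qquad U_k=J_k .$$

Given $\bar Q_i$, the sequences $Y_{k,\ne i}$ are independent across $k$ and independent of $(X_i,Y_i)$. This is therefore a law of the form (1). Its quantities (2) satisfy

$$f^{(i)}_{\mathcal T,\mathcal S}\ge I(X_{\mathcal T,i};J_{\mathcal A}|X_{\mathcal T^c,i},\bar Q_i)-\sum_{k\in\mathcal S}I(Y_{k,i};J_k|X_i,\bar Q_i). \tag{19}$$

By the chain rule and (6),

$$I(X^n_{\mathcal T};J_{\mathcal A}|X_{\mathcal T^c}^n)\le\sum_iI(X_{\mathcal T,i};J_{\mathcal A}|X_{\mathcal T^c,i},\bar Q_i). \tag{20}$$

By data processing,

$$\sum_kH(J_k|X^n)-H(J_{\mathcal K}|X^n)\le n\max_xD(W(\cdot|x)\|\bar W(\cdot|x))\le n\chi^2 .$$

Since $H(J_{\mathcal A}|X^n)\le\sum_{k\in\mathcal A}H(J_k|X^n)$, it follows that

$$H(J_{\mathcal S}|X^n,J_{\mathcal A})\ge\sum_{k\in\mathcal S}H(J_k|X^n)-n\chi^2\,\mathbf 1\{\mathcal S\ne\emptyset\}. \tag{21}$$

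It remains to show that, for each $k$,

$$H(J_k|X^n)\ge\sum_iI(Y_{k,i};J_k|X_i,\bar Q_i)-nK\chi^2. \tag{22}$$

Write $O_i=O_i^{(k)}$ and $\iota_i=I(Y_{k,i};O_i|X_i)$. The flag is independent of $(X_i,Y_{k,i})$, so

$$\iota_i\le\beta\max_xD(W'(\cdot|x)\|\bar W(\cdot|x))\le\beta\cdot\chi^2/\beta^2=K\chi^2 .$$

Let $\tilde Y_i$ equal $Y_{k,i}$ with probability $\beta$ and an erasure otherwise, using fresh independent randomness. When $\Theta\ne k$, the variable $\bar Q_i$ reveals $Y_{k,j}$ at the flagged times $j\ne i$. Beyond $X_j$, it says nothing about $Y_{k,j}$ at the other times. Since $\Pr\{\Theta=k\}=\beta$,

$$I(Y_{k,i};J_k|X_i,\bar Q_i)=\beta I(Y_{k,i};J_k|X^n,O_{\ne i})+(1-\beta)I(Y_{k,i};J_k|X^n,\tilde Y_{\ne i}). \tag{23}$$

Now split

$$H(J_k|X^n)=I(J_k;\tilde Y^n|X^n)+I(J_k;Y_k^n|X^n,\tilde Y^n).$$

Conditional independence across time bounds the second term:

$$I(J_k;Y_k^n|X^n,\tilde Y^n)\ge\sum_iI(J_k;Y_{k,i}|X^n,\tilde Y^n)=(1-\beta)\sum_iI(J_k;Y_{k,i}|X^n,\tilde Y_{\neq i}).$$

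For the first term,

$$\begin{aligned}I(J_k;\tilde Y^n|X^n)&\ge I(J_k;\tilde Y^n|X^n,O^n)-I(Y_k^n;O^n|X^n,\tilde Y^n)\\&\ge\beta\sum_iI(J_k;Y_{k,i}|X^n,O^n)-(1-\beta)\sum_i\iota_i\\&\ge\beta\sum_iI(J_k;Y_{k,i}|X^n,O_{\ne i})-\sum_i\iota_i .\end{aligned}$$

The first line uses the chain rule and the fact that $J_k$ is a function of $Y_k^n$. The second uses independence across time. The third uses the Markov chain $J_k-Y_{k,i}-O_i$ given $(X^n,O_{\ne i})$, by which revealing $O_i$ lowers the mutual information by at most $\iota_i$. Adding the two bounds and using (23) proves (22).

By (19)–(22),

$$I(X^n_{\mathcal T};J_{\mathcal A}|X_{\mathcal T^c}^n)-H(J_{\mathcal S}|X^n,J_{\mathcal A})\le\sum_if^{(i)}_{\mathcal T,\mathcal S}+n|\mathcal S|(K+1)\chi^2 .$$

The auxiliary variables do not depend on $(\mathcal T,\mathcal S)$. Average over $i$ and $q^n$, and apply (4). The convexity and compactness in Lemma 2 let us pass to the limit, which gives (3) with $C_k+\gamma$ in place of $C_k$. ∎

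## Appendix D: Proof of Proposition 1

Here $\bar W=1/4$, $W\ge1/4-\epsilon\ge\bar W/2$, and $\chi^2=16\epsilon^2$. Let $R^*=\max_pI(X;N)$. The maximizer $p^*$ is unique and has full support. Let $C=H(N)$ under $p^*$. By Pinsker's inequality, $C\le\log2-2\epsilon^2$.

Draw the codebook from $p^*$. Averaged over the codebook, $N^n$ is i.i.d. Both relays apply the same binary linear map to their outputs, and the CP adds the results. With a linear source code of any rate above $H(N)$, the CP recovers $N^n$ with high probability [8]. It can then decode any rate below $R^*$. Leaving an arbitrarily small fraction of the block unused shows that $R^*\in\mathcal C(C,C)$.

Suppose that $R^*\in\mathcal R(C+\gamma,C+\gamma)$. The constraint with $\mathcal S=\emptyset$ gives

$$R^*\le I(X;U_{\mathcal K}|Q)\le I(X;Y|Q)=I(X;N|Q)\le R^* .$$

Hence the input law is $p^*$ for every $q$, and $I(X;Y|U_{\mathcal K},Q)=0$. The law of $X$ given $Y$ depends only on $N$, and it differs for the two values of $N$. So $Y_1\oplus Y_2$ is constant on the support of $Y$ given $(U_{\mathcal K},Q)$.

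By (1) and the positivity of $W$, this support is a product set. A product set on which $Y_1\oplus Y_2$ is constant is a single point. Thus $Y$ is a function of $(U_{\mathcal K},Q)$. The constraint with $\mathcal S=\mathcal K$ now gives

$$2(C+\gamma)\ge R^*+H(Y|X)=H(Y)=\log2+C .$$

Therefore $\gamma\ge(\log2-C)/2\ge\epsilon^2=\chi^2/16$. ∎
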